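# Convergence Rates for Riemannian Metric Estimation by Comparison with Straight Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Qiu and Dai on estimating a Riemannian metric from noisy squared distances. For $N$ observed pairs on a $d$-dimensional manifold and bandwidth $h$, their local regression estimator has conditional bias $O_p(h^2)$ and conditional variance $O_p(N^{-1}h^{-4-2d})$. The geometric part of our proof compares a curve with the straight coordinate segment between its endpoints and completes a square. The statistical part uses a single Chebyshev estimate. No geodesic equation, exponential map, curvature tensor, or change of chart is needed. The rates are obtained under the original hypotheses, and the expansion of the squared distance that underlies the method follows as a corollary.

## 1 Introduction

Distances between nearby data points carry information about the Riemannian metric of the space in which the data lie. Qiu and Dai [8] turn this information into an estimator by locally regressing noisy squared distances on quadratic functions of coordinate differences. Their main theorem [8, Proposition 4.1] gives the rates of its bias and variance. The proof follows Meyer [6] in differentiating a variation through geodesics four times, using Jacobi fields and curvature identities. It then converts initial velocities to coordinates through the geodesic equation, and computes the moments of three families of weighted sums.

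We propose to work directly from the definition of distance as an infimum of lengths. For two points at coordinate separation $h$, perturbing the velocity of the straight segment by an amount $e$ costs energy of order $e^2$, while the variation of the metric saves at most $O(h^2e)$. The net saving is thus $O(h^4)$, which is the accuracy the theorem requires.

The resulting midpoint approximation of the distance is known for smooth metrics. The closest statement we know is that of Kyaw and Kelly [4, Theorem 1], proved in normal coordinates, and higher-order expansions appear in [2, 7]. Two classical shortcuts also lead to it. One combines the symmetry of the squared distance with its smoothness near the diagonal, as in the calculus of Synge's world function [12]. That smoothness rests on the regularity of the geodesic flow, the inverse function theorem, and the minimizing property of short geodesics. The other builds from the Christoffel symbols a chart in which the first derivatives of the metric vanish, compares lengths there, and transforms back. Our argument needs neither construction. Its mechanism is familiar as Fermat's principle in travel time perturbation [11] and as stability under quadratic growth in optimization [1]; path energies in a chart are also the basis of the discrete geodesic calculus in [9]. The rescaling and parity arguments in the statistical part are standard in local regression [3, 10].

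Our contribution has three parts. First, one algebraic identity for the energy replaces the differential geometry in the original proof. Second, one estimate for local averages controls both the design matrix and the bias, after which the variance needs no moment calculation. Third, the proof supplies two steps left implicit in [8]: a bound on the inverse of the weighted Gram matrix, and uniform control of the quartic remainder in the bias. The complete proofs are in the Supplement below and use none of the results just cited.

## 2 Background on Length and Energy

Let $(\mathcal M,G)$ be a $d$-dimensional Riemannian manifold and $p\in\mathcal M$ the target point. We fix a chart around $p$, write points by their coordinates, and translate so that $p=0$. On the chart, $G(a)=[G_{ij}(a)]$ is a symmetric positive definite matrix. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and operator norms, and repeated upper and lower indices are summed.

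Curves are piecewise $C^1$ with nonvanishing velocity and are parametrized on $[0,1]$. The *speed* of $\alpha$ is $(\dot\alpha^TG(\alpha)\dot\alpha)^{1/2}$, and its integral is the *length* $\operatorname{len}(\alpha)$. The *geodesic distance* $dist(x,y)$ is the infimum of the lengths of all curves in $\mathcal M$ joining $x$ and $y$ [see e.g., 5]. The *energy* is

$$
\mathcal E(\alpha)=\int_0^1\dot\alpha^TG(\alpha)\dot\alpha\,dt .
$$

By Cauchy–Schwarz, $\operatorname{len}(\alpha)^2\le\mathcal E(\alpha)$, with equality at constant speed. Any curve can be reparametrized to constant speed without changing its length.

## 3 Local Regression for Noisy Distances

### 3.1 Model and Estimator

The data are independent triplets $(Y_u,X_{u0},X_{u1})$, $u=1,\dots,N$, whose endpoint pairs have a common density $f$. For endpoints near $p$,

$$
\mathbb E(Y_u\mid X_{u0},X_{u1})=dist(X_{u0},X_{u1})^2. \tag{3.1}
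$$

Let $K\ge0$ be a kernel with $\int K>0$. For $s=(s_0,s_1)\in\mathbb R^d\times\mathbb R^d$, define

$$
\kappa(s)=\prod_{i=1}^dK(s_0^i)K(s_1^i),\qquad
q(s)=\Big((2-1_{\{i=j\}})(s_0^i-s_1^i)(s_0^j-s_1^j)\Big)_{i\le j}.
$$

The parameter is $\boldsymbol\beta=(G_{ij}(p))_{i\le j}$, so that $q(s)^T\boldsymbol\beta=(s_0-s_1)^TG(p)(s_0-s_1)$. With $S_u=(X_{u0},X_{u1})/h$, the weights and regressors of [8] are

$$
w_u=h^{-2d}\kappa(S_u),\qquad \mathbf D_u=h^2q(S_u).
$$

Let $\mathbf D$ have rows $\mathbf D_u^T$, and put $\mathbf W=\operatorname{diag}(w_1,\dots,w_N)$ and $\mathbf Y=(Y_1,\dots,Y_N)^T$. Weighted least squares over symmetric matrices gives

$$
\hat{\boldsymbol\beta}=(\mathbf D^T\mathbf W\mathbf D)^{-1}\mathbf D^T\mathbf W\mathbf Y. \tag{3.2}
$$

We set $\hat{\boldsymbol\beta}=0$ when the inverse does not exist, an event whose probability will be shown to tend to zero.

### 3.2 Midpoint Approximation of Squared Distances

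For $x,y$ near $p$, write $z=x-y$ and $m=(x+y)/2$. The next proposition is the only geometric fact we need.

**Proposition 3.1** (midpoint approximation)**.** If $G$ is $C^2$ near $p$, then uniformly for $x,y$ in a neighborhood of $p$,

$$
dist(x,y)^2=z^TG(m)z+O(|z|^4). \tag{3.3}
$$

*Proof.* Given in Section S1 of the Supplement. $\square$

Expanding $G(m)$ about $p=0$ turns (3.3) into

$$
dist(x,y)^2=z^TG(p)z+r(x,y)+O\big((|x|+|y|)^4\big),\qquad r(x,y)=m^kz^iz^j\,\partial_kG_{ij}(p). \tag{3.4}
$$

For the rates it matters only that $r$ is a homogeneous cubic, and hence odd. Rewriting it with the Christoffel symbols, defined by $G_{ij}\Gamma^j_{kl}=\frac12(\partial_kG_{li}+\partial_lG_{ki}-\partial_iG_{kl})$, recovers [8, Proposition 3.1].

**Corollary 3.2** (spread of geodesics)**.** Suppose $G$ is $C^2$ near $p$. Let $x=\gamma_0(t)$ and $y=\gamma_1(t)$, where $\gamma_0,\gamma_1$ are geodesics, or any $C^1$ paths, starting from $p=0$. As $t\to0$,

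$$
dist(x,y)^2=z^iz^jG_{ij}+z^i(x^kx^l-y^ky^l)\Gamma^j_{kl}G_{ij}+O(t^4), \tag{3.5}
$$

with $G$ and $\Gamma$ evaluated at $p$.

*Proof.* Given in Section S1 of the Supplement. $\square$

## 4 Bias and Variance of the Estimator

We adopt the conditions of [8], with those on the data and the metric required only near $p$.

(A1) The density $f$ is positive and of class $C^1$.

(A2) All components $G_{ij}$ and $\Gamma_{ij}^k$ are of class $C^2$.

(A3) $K$ is even, continuous, and compactly supported.

(A4) For some $\sigma^2<\infty$, $\operatorname{var}(Y_u\mid X_{u0},X_{u1})\le\sigma^2$ for every $u$.

**Proposition 4.1** (Qiu and Dai [8])**.** Let $\mathbf X$ denote all the observed endpoints. If (3.1) and (A1)–(A4) hold, $h\to0$, and $Nh^{2+2d}\to\infty$, then

$$
\mathbb E(\hat{\boldsymbol\beta}\mid\mathbf X)-\boldsymbol\beta=O_p(h^2),\qquad
\operatorname{var}(\hat{\boldsymbol\beta}\mid\mathbf X)=O_p\big(N^{-1}h^{-4-2d}\big).
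$$

*Proof.* Given in Section S2 of the Supplement. $\square$

The cubic term in (3.4) could contribute a bias of order $h$, but it integrates to zero against the even kernel and regressors. About $Nh^{2d}$ pairs receive positive weight, so the sample reproduces this cancellation up to an error of order $h+(Nh^{2d})^{-1/2}$. The bandwidth condition makes this error $O(h)$, which supplies the second factor of $h$.

## 5 Discussion

The proof uses somewhat less than (A1)–(A4). It needs two derivatives of $G$, whereas (A2) amounts to three. It also needs $K$ to be only bounded and measurable rather than continuous, so it covers the rectangular kernel in the sphere experiment of [8]. The comparison with a segment bounds the quartic term of the squared distance without identifying it. Expansions such as those in [6, 7] identify that term through the curvature, but its value plays no part in Proposition 4.1 or Corollary 3.2.

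# Supplement

## S1 Comparison with the Straight Segment

*Proof of Proposition 3.1.* Choose a closed ball $B=\{|a|\le\rho\}$ in the chart on which $G$ is $C^2$. There are constants $c\ge1$ and $L$ such that, for $a,b\in B$ and $v\in\mathbb R^d$,

$$
c^{-2}|v|^2\le v^TG(a)v\le c^2|v|^2,\qquad \|G(a)-G(b)\|\le L|a-b|.
$$

Take $x\ne y$ with $|x|,|y|<\rho/(3c^2)$ and put $R=c^2|z|$. Then $|z|\le R$ and $|y|+R<\rho$.

The segment $\ell(t)=y+tz$ has length at most $c|z|$. Hence $dist(x,y)^2$ is the infimum of $\mathcal E(\alpha)$ over curves $\alpha$ from $y$ to $x$ with constant speed at most $c|z|$. Such a curve satisfies $|\dot\alpha|\le R$ while it is in $B$. It therefore never reaches the boundary of $B$, and $|\alpha-y|\le R$ throughout.

Let $\xi=\alpha-\ell$ and $e=(\int_0^1|\dot\xi|^2dt)^{1/2}$. Since $\xi$ vanishes at both ends,

$$
\int_0^1\dot\xi\,dt=0,\qquad \sup_t|\xi(t)|\le\int_0^1|\dot\xi|\,dt\le e.
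$$

Substitute $\dot\alpha=z+\dot\xi$ in the energy and subtract $2\int_0^1z^TG(y)\dot\xi\,dt=0$ to get

$$
\begin{aligned}
\mathcal E(\alpha)-\mathcal E(\ell)
&=\int_0^1\Big(\dot\xi^TG(\alpha)\dot\xi+2z^T\big[G(\alpha)-G(y)\big]\dot\xi+z^T\big[G(\alpha)-G(\ell)\big]z\Big)\,dt\\
&\ge c^{-2}e^2-2LR^2e-LR^2e\\
&\ge-\tfrac94c^2L^2R^4,
\end{aligned}
$$

where the last step completes the square in $e$. Taking the infimum over $\alpha$, and using $dist(x,y)^2\le\operatorname{len}(\ell)^2\le\mathcal E(\ell)$, we obtain

$$
dist(x,y)^2=\mathcal E(\ell)+O(|z|^4).
$$

Finally, $G(\ell(t))=G(m)+(t-\frac12)z^k\partial_kG(m)+O(|z|^2)$, and the middle term integrates to zero. Thus $\mathcal E(\ell)=z^TG(m)z+O(|z|^4)$. All constants depend only on $c$, $L$, and a bound for the second derivatives of $G$ on $B$. $\square$

*Proof of Corollary 3.2.* We have $x^kx^l-y^ky^l=m^kz^l+z^km^l$, and $\Gamma^j_{kl}$ is symmetric in $k,l$. The second term of (3.5) therefore equals

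$$
m^kz^iz^l\,(\partial_kG_{li}+\partial_lG_{ki}-\partial_iG_{kl}).
$$

The last two summands cancel on exchanging $i$ and $l$, leaving $r(x,y)$. Since $x,y=O(t)$, the claim follows from (3.4). $\square$

## S2 Asymptotics of the Estimator

For a function $\psi$ on the support of $\kappa$, define the local average

$$
\langle\psi\rangle=\frac1N\sum_{u=1}^Nw_u\psi(S_u),
$$

where terms of zero weight are omitted. Since $\kappa$ has compact support, for small $h$ every pair of positive weight lies where (3.1), (3.4), and (A1)–(A4) apply.

**Proposition S2.1** (local averages)**.** Assume the conditions of Proposition 4.1. Let $\psi$ be a polynomial, and let $\psi_h$ be nonrandom measurable functions with $\psi_h=\psi+O(h)$ uniformly on the support of $\kappa$. Then

$$
\langle\psi_h\rangle=f(0)\int\kappa\psi\,ds+O_p(h).
$$

*Proof.* The $S_u$ are independent with density $h^{2d}f(hs)$, and $f(hs)=f(0)+O(h)$ on the support of $\kappa$. Hence

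$$
\begin{aligned}
\mathbb E\langle\psi_h\rangle&=\int\kappa(s)\psi_h(s)f(hs)\,ds=f(0)\int\kappa\psi\,ds+O(h),\\
\operatorname{var}\langle\psi_h\rangle&\le\frac1{Nh^{2d}}\int\kappa(s)^2\psi_h(s)^2f(hs)\,ds=O\Big(\frac1{Nh^{2d}}\Big)=o(h^2).
\end{aligned}
$$

Chebyshev's inequality gives the claim. $\square$

*Proof of Proposition 4.1.* Write $\mathbf D^T\mathbf W\mathbf D=Nh^4A$, where $A=\langle qq^T\rangle$. By Proposition S2.1 applied entrywise, $A$ converges in probability to $f(0)\int\kappa\,qq^Tds$. This limit is positive definite: for $b\ne0$ the polynomial $q^Tb$ is nonzero, so it vanishes only on a null set, and $\int\kappa\,(q^Tb)^2ds>0$. Thus, for some constant $C$, the event that $A$ is invertible with $\|A^{-1}\|\le C$ has probability tending to one. This event depends only on $\mathbf X$, and we work on it.

For the bias, (3.4) gives

$$
dist(hs_0,hs_1)^2=h^2q(s)^T\boldsymbol\beta+h^3r_h(s),\qquad r_h=r+O(h),
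$$

uniformly on the support of $\kappa$. By (3.1), (3.2), and Proposition S2.1,

$$
\mathbb E(\hat{\boldsymbol\beta}\mid\mathbf X)-\boldsymbol\beta
=hA^{-1}\langle q\,r_h\rangle
=hA^{-1}\Big(f(0)\int\kappa\,q\,r\,ds+O_p(h)\Big).
$$

Under $s\mapsto-s$, the functions $\kappa$ and $q$ are even and $r$ is odd. The integral vanishes, so the bias is $O_p(h^2)$.

For the variance, the responses are independent given $\mathbf X$, and

$$
w_u^2\operatorname{var}(Y_u\mid\mathbf X)\le\sigma^2\|\kappa\|_\infty h^{-2d}\,w_u.
$$

Therefore, in the positive semidefinite order,

$$
\begin{aligned}
\operatorname{var}(\hat{\boldsymbol\beta}\mid\mathbf X)
&=(\mathbf D^T\mathbf W\mathbf D)^{-1}\Big(\sum_uw_u^2\operatorname{var}(Y_u\mid\mathbf X)\,\mathbf D_u\mathbf D_u^T\Big)(\mathbf D^T\mathbf W\mathbf D)^{-1}\\
&\preceq\sigma^2\|\kappa\|_\infty h^{-2d}(\mathbf D^T\mathbf W\mathbf D)^{-1}
=\frac{\sigma^2\|\kappa\|_\infty}{Nh^{4+2d}}\,A^{-1}.
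\end{aligned}
$$

Since $\|A^{-1}\|\le C$, the variance is $O_p(N^{-1}h^{-4-2d})$. $\square$
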